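# Multilabel reductions: what does decomposing my loss cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilabel classifiers are usually trained with a loss that splits into terms involving one label, or a few labels, at a time. Many such reductions are consistent, but consistency does not say whether the splitting wastes data. We study this question for reductions that access a finite, well-specified class of log-size $d$ only through empirical risk minimisation. Suppose each instance has at most $s$ relevant labels. Precision@$k$ can then be learned to regret $\varepsilon$ from $O(d/\varepsilon^2)$ examples. Our main result is that *every* reduction to label-wise binary problems needs $s/k$ times as many in the worst case, up to logarithmic factors. This holds for arbitrary losses, convex or not, and up to $e^{\sqrt d}$ adaptive training runs, provided $d$ exceeds a polynomial in $s/(k\varepsilon)$. One-versus-all with the square loss matches the bound. At fixed accuracy and for large $d$, coupling any bounded number of labels leaves the same penalty. By contrast, with $n$ examples and $L$ labels, a randomised non-convex loss coupling $O(k\log L\log(nL))$ labels at a time removes it.

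## 1 Introduction

In multilabel classification, each instance has several relevant labels, and a scorer is often judged by the $k$ labels it ranks highest. Training on this criterion directly is difficult, so the usual remedy is a *reduction* to simpler problems. One-versus-all (OVA) has one loss term per label. Pairwise ranking has one per pair, and negative sampling has one per small group.

The asymptotic behaviour of reductions is well understood. Wydmuch et al. [2018] proved that OVA is consistent for precision@$k$. Menon et al. [2019] determined which of five common reductions are consistent for precision and which for recall. They found that OVA and the multiclass pick-all-labels (PAL) reduction target the same ranking. They also suggested that PAL may benefit from tight surrogates to the top-$k$ loss, and left generalisation open. This raises two questions. Does a reduction to binary problems lose something that no better binary reduction could recover? If so, how many labels must a loss couple to avoid this?

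Earlier finite-sample work does not settle these questions. Nowak-Vila et al. [2019] bound the precision@$k$ regret of least squares with a constant $\sqrt{L/k}$, and ask whether such bounds reflect the difficulty of the problem. Busa-Fekete et al. [2022] give upper and lower regret bounds under label sparsity. Multiclass reductions have been compared through regret transforms [Beygelzimer et al., 2009] and through the classes they induce [Daniely et al., 2012]. To treat all reductions at once, we model training as an oracle. Oracle lower bounds of this kind are known in online learning [Hazan and Koren, 2016, Attias et al., 2026] and reinforcement learning [Golowich et al., 2024].

We classify reductions by their *arity*, the number of scores that appear together in one term of the loss. Our contributions are as follows (see Table 1).

1. Adaptive reductions of arity one need $s/k$ times more data than direct optimisation, up to logarithms. Plain OVA is thus nearly optimal among them (Theorem 4).
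2. At fixed accuracy, the same penalty holds for every bounded arity (Theorem 3).
3. Arity $O(k\log L\log(nL))$ removes the penalty, with a single training run (Theorem 5).

| Reduction | Arity | Measure | Examples for regret $\varepsilon$ | Analysis |
|---|---|---|---|---|
| OVA, square loss | 1 | Prec@$k$ | $O(rd/\varepsilon^2)$ | Proposition 1 |
| Any | 1 | Prec@$k$ | $\Omega\big(rd/(\varepsilon^2\log^{10}(r/\varepsilon))\big)$ | Theorem 4 |
| Any | $t$ | Prec@$k$ | $\Omega\big(rd/(\varepsilon t^3\log(r/\varepsilon))\big)$ | Theorem 3 |
| PAL, random surrogate | $O(k\log L\log(nL))$ | Prec@$k$ | $O(d/\varepsilon^2)$ | Theorem 5 |
| Normalised log-loss | 1 | Rec@$k$ | $O(d/\varepsilon^2)$ | Proposition 1 |

Table 1: Worst-case sample complexity over well-specified classes of log-size $d$, with $r=s/k$. The lower bounds for arity $t$ assume $r\ge16t^2$, $\varepsilon\le1/300$, $d\ge(r/\varepsilon)^{Ct}$, and at most $e^{\sqrt d}$ oracle calls.

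## 2 Background and notation

Throughout, $c$ and $C$ are positive absolute constants, and logarithms are natural.

### 2.1 Multilabel classification

Fix integers $1\le k\le s\le L$ with $L\ge2$, and let $r\doteq s/k$. Let $\mathbb P$ be a distribution on $\mathcal X\times\{0,1\}^L$, with $\mathcal X$ finite, under which the number $|y|$ of relevant labels lies between $1$ and $s$. For a scorer $f\colon\mathcal X\to\mathbb R^L$, let $\mathrm{Top}_k(f(x))$ be its $k$ highest-scoring labels, with ties broken by index. Define

$$\mathrm{Prec@}k(f)\doteq\mathbb E\sum_{i\in\mathrm{Top}_k(f(x))}\frac{y_i}{k},\qquad \mathrm{Rec@}k(f)\doteq\mathbb E\sum_{i\in\mathrm{Top}_k(f(x))}\frac{y_i}{|y|}.$$

Precision is maximised by the marginals $\eta(x)\doteq\mathbb E[y\mid x]$, and recall by $\eta'(x)\doteq\mathbb E[\,y/|y|\mid x]$ [Wydmuch et al., 2018, Menon et al., 2019]. The *regret* of $f$ is its shortfall from the maximum. It refers to precision unless stated otherwise.

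### 2.2 Reductions and their arity

A *model class* is a list $\mathcal F$ of at most $e^d$ scorers $\mathcal X\to[0,1]^L$. An *instance* is a pair $(\mathbb P,\mathcal F)$ with $\eta\in\mathcal F$.

A real function of a vector has *arity $t$* if it is a sum of functions that each depend on at most $t$ coordinates. OVA has arity one for every binary loss, including the zero-one loss. Pairwise ranking losses have arity two. A sampled softmax with $t-1$ negatives has arity $t$. Coordinatewise link functions do not increase the arity.

A *reduction of arity $t$* is a randomised algorithm that receives the problem parameters, the marginal law of $x$, and $n$ independent examples. It accesses $\mathcal F$ only through *calls*. In a call, it submits functions $(\ell_x)_{x\in\mathcal X}$ of arity $t$, and receives the first scorer in $\mathcal F$ that minimises

$$\sum_{x\in\mathcal X}\ell_x(f(x)).$$

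Finally it outputs any scorer, not necessarily one in $\mathcal F$.

The submitted losses may depend arbitrarily on the whole sample and on earlier answers, and computation is free. The model therefore covers reweighting, pseudo-labels, boosting, distillation and negatives mined from earlier models, whenever the resulting losses have arity $t$. We say that a reduction *attains regret $\varepsilon$* if its expected regret is at most $\varepsilon$ on every instance.

## 3 Sample complexity of standard reductions

Maximising empirical precision over $\mathcal F$ gives expected regret at most $\sqrt{2d/n}$, the familiar rate of binary classification. This procedure is PAL with the top-$k$ loss [Menon et al., 2019, Corollary 8], which couples all the scores.

For arity one, a standard exponential-moment argument [Zhang, 2006] gives the following baselines. No assumption is made on label dependence.

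**Proposition 1.**

(a) *If $\eta\in\mathcal F$, the empirical minimiser of $\sum_i(f_i-y_i)^2$ has expected precision@$k$ regret at most $\sqrt{32rd/n}$.*

(b) *If the scorers in $\mathcal F$ output probability vectors and $\eta'\in\mathcal F$, the empirical minimiser of the (possibly infinite) loss $-\sum_i\frac{y_i}{|y|}\log f_i$ has expected recall@$k$ regret at most $\sqrt{8d/n}$.*

The bound for precision has an extra factor $r$. We show next that a better binary reduction cannot remove it.

## 4 Lower bounds for decomposed losses

### 4.1 Hiding the optimal scorer

The expectation of a loss of arity $t$ depends only on the $t$-wise marginals of the scores. We exploit this by filling the class with random decoys that can reproduce these marginals by chance. The required size of the class is governed by a mutual information.

Let $\Omega\subset[-\frac12,\frac12]^m$ be a finite set of *states*. Let $\mathcal O$ be a finite set of *observations*, each with a sign vector $Y(o)\in\{\pm1\}^m$. A state represents centred label marginals, and $Y(o)$ represents the labels. We call two laws $\mu_0,\mu_0'$ on $\Omega\times\mathcal O$ a *$(t,\beta)$-disguise* if the following conditions hold.

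**(D1)** The state is nearly the conditional mean of the labels:
$$\sum_v\Big\|\sum_o\mu_0(v,o)\,(Y(o)-v)\Big\|_\infty\le\beta.$$

**(D2)** There is a signed measure $\varsigma$ on $\Omega\times\mathcal O$ with $\|\varsigma\|_1\le\beta$ such that, for every $o$ and every $F$ of arity $t$,
$$\sum_v(\mu_0-\mu_0'-\varsigma)(v,o)\,F(v)=0.$$

Let $V$ be the state under $\mu_0$, and let $I(\mu_0')$ be the mutual information of state and observation under $\mu_0'$. Define

$$g\doteq\mathbb E\|V\|_\infty-\|\mathbb EV\|_\infty,\qquad J\doteq I(\mu_0')+\beta\log\frac{|\Omega|}{\beta},\qquad p\doteq\frac{\beta}{2|\Omega||\mathcal O|}.$$

**Proposition 2.** *Suppose a $(t,\beta)$-disguise exists with $0<\beta\le1/20$ and $2km\le s$. Let $d\ge(C/p)^{10}$ and $n\le cd/J$. Then every reduction of arity $t$ making at most $e^{\sqrt d}$ calls has expected regret at least $g/5-e^{-\sqrt d}$ on some instance.*

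### 4.2 Reductions of bounded arity

For our first disguise, the state is a *spike*: one coordinate equals $\pm\gamma$, and the others are zero. The labels form a random Hadamard codeword, slightly tilted towards the spike. To a function of arity $t$, this tilt looks like a signed mixture of dense states of total weight only $O(\gamma t^2/m)$.

**Theorem 3.** *Suppose $r\ge16t^2$, $\varepsilon\le1/300$ and $d\ge(r/\varepsilon)^{Ct}$. Any reduction of arity $t$ that attains regret $\varepsilon$ with at most $e^{\sqrt d}$ calls needs*

$$n\ \ge\ \frac{c\,r\,d}{\varepsilon\,t^3\log(r/\varepsilon)}.$$

For fixed $t$ and $\varepsilon$, this matches Proposition 1(a) up to a factor $\log r$.

### 4.3 Reductions to binary problems

Theorem 3 scales as $1/\varepsilon$, and so gives no separation when $\varepsilon$ is small. The obstacle is that a discontinuous loss can treat a score of $\gamma$ as a flag, however small $\gamma$ is. A tight bound must defeat every such test.

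Our second disguise adds dense states at all scales, which we call a *ladder*. These states correlate *negatively* with the labels at the score values where spikes correlate positively. The two effects cancel for every function of a single score, except at the ends of the range of scales. The guiding idea is that of Marchaud's inequality [Marchaud, 1927], which recovers a first difference from high-order differences at larger scales.

**Theorem 4.** *Suppose $r\ge16$, $\varepsilon\le1/300$ and $d\ge(r/\varepsilon)^C$. Any reduction of arity one that attains regret $\varepsilon$ with at most $e^{\sqrt d}$ calls needs*

$$n\ \ge\ \frac{c\,r\,d}{\varepsilon^2\log^{10}(r/\varepsilon)}.$$

In this regime, the sample complexity of binary reductions is therefore $(s/k)\,d/\varepsilon^2$ up to logarithmic factors.

## 5 A decomposed loss with no penalty

### 5.1 A random surrogate for the top-$k$ loss

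Theorem 3 requires $d$ to be exponential in $t$. Some such condition is necessary. An upper bound on the top-$k$ loss only needs to be tight at the best scorer, and only on the training sample. A random polynomial of low degree achieves this without knowing that scorer.

**Theorem 5.** *There is a random multiclass loss of arity $O(k\log L\log(nL))$, drawn independently of $\mathcal F$ and the data, with the following property. For every $\mathbb P$ and $\mathcal F$, whether or not $\eta\in\mathcal F$, one call to PAL with this loss returns $\hat f$ satisfying*

$$\mathbb E\,\mathrm{Prec@}k(\hat f)\ \ge\ \max_{f\in\mathcal F}\mathrm{Prec@}k(f)-\sqrt{2d/n}-1/n.$$

### 5.2 Implications and further considerations

**OVA versus PAL.** The two reductions share a Bayes-optimal ranking, but differ at finite sample sizes. Under the conditions of Theorem 4, PAL with a suitable top-$k$ surrogate saves a factor $s/k$ over every binary reduction, up to logarithms. The hard instances have a constant number of relevant labels, so the gap is unrelated to normalisation.

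**How many labels must be coupled?** Take $k=1$, $L=s$ large, $\varepsilon$ a small constant, and $s^C\le d\le\exp(s^{1/4})$. By Theorem 3, arity $c\log d/\log s$ leaves a penalty polynomial in $s$. By Theorem 5, arity $C\log d\cdot\log s$ leaves none. Up to factors of $\log s$, the critical arity in this range is $\log d$.

**Scope.** The lower bounds concern worst-case classes and black-box training. An algorithm that uses the internal structure of a particular class may do better. So may one that trains on aggregates of many scores, since these need not have small arity. The loss in Theorem 5 is non-convex and can take very large values, and we do not claim that it is easy to optimise.

## 6 Conclusion and future work

For black-box training over large well-specified classes, decomposing the loss over labels costs a factor $s/k$ in data for precision@$k$, up to logarithms. Recall@$k$ has no such worst-case cost. At fixed accuracy, bounded arity does not remove the cost, while arity $O(k\log L\log(nL))$ does. We have not determined the dependence on $\varepsilon$ for arity two or more. It also remains open whether the surrogate of Theorem 5 has a practical counterpart.

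# Supplementary material

## A Proof of results in body

### Proof of Proposition 1

Let $f^*$ be $\eta$ or $\eta'$ as appropriate, and let $R_f(x)\in[0,1]$ be the conditional regret of $f$. Suppose that for some $\lambda,a>0$ and all $f,x$,

$$\mathbb E_{y\mid x}\,e^{-\lambda(\ell(y,f(x))-\ell(y,f^*(x)))}\le1-aR_f(x)^2.\tag{1}$$

Let $E_f$ be the total excess loss of $f$ over $f^*$ on the sample. By (1), $Z_f\doteq\exp(-\lambda E_f+na\,\mathbb E_xR_f^2)$ has mean at most one. Since $E_{\hat f}\le0$, we have $\exp(na\,\mathbb E_xR_{\hat f}^2)\le\sum_fZ_f$. Jensen's inequality then bounds the expected regret by $\sqrt{d/(an)}$. It remains to verify (1).

**(a)** Let $\Delta=f(x)-\eta(x)$. The excess loss is $\|\Delta\|_2^2-2\langle\Delta,y-\eta(x)\rangle$, and $|\langle\Delta,y\rangle|\le\sqrt s\,\|\Delta\|_2$. With $\lambda=1/(4s)$, Hoeffding's lemma bounds the left side of (1) by $\exp(-\|\Delta\|_2^2/(8s))$.

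Also, $kR_f(x)$ is at most the sum of $|\Delta_i|$ over the symmetric difference of the two top-$k$ sets. Hence $\|\Delta\|_2^2\ge kR_f(x)^2/2$, and (1) holds with $a=1/(32r)$.

**(b)** With $\lambda=1/2$, the weighted AM–GM inequality bounds the left side of (1) by

$$\sum_i\sqrt{f_i\eta_i'}\le1-\tfrac18\|f-\eta'\|_1^2.$$

Since $R_f\le\|f-\eta'\|_1$, we may take $a=1/8$. $\square$

### Proof of Proposition 2

We first turn equality of means into a comparison of tails. The conditioning step is due to Marton [1986].

**Lemma 6.** *Let $P,Q,\bar\nu$ be product laws on $\Omega^{\mathcal X}$ with factors $P_x,Q_x,\nu$. Suppose $\operatorname{supp}P_x\subseteq\operatorname{supp}Q_x$, and that $Q_x$ and $\nu$ are at least $p$ on $\operatorname{supp}Q_x$. Let $S(v)=\sum_x\ell_x(v_x)$, where $\mathbb E_{P_x}\ell_x=\mathbb E_{Q_x}\ell_x$ for each $x$. If $A=\{S<\tau\}$ has $P(A)=e^{-u}>0$, then*

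$$\log\frac1{\bar\nu(A)}\le4\,\mathrm{KL}(Q\|\bar\nu)+\frac{64(u+1)}{p^4}.$$

*Proof.* Let $\tilde P_x$ be the marginals of $P(\cdot\mid A)$. Superadditivity of relative entropy against a product law, together with Pinsker's inequality, gives $\sum_x\|\tilde P_x-P_x\|_1^2\le2u$.

Set $\tilde Q_x=Q_x+\tilde P_x-P_x$ if $\|\tilde P_x-P_x\|_1\le p$, and $\tilde Q_x=\tilde P_x$ otherwise. In both cases $\tilde Q_x$ is a law supported in $\operatorname{supp}Q_x$, and it gives $\ell_x$ the same mean as $\tilde P_x$ does. The product law $\tilde Q$ therefore satisfies

$$\mathbb E_{\tilde Q}S<\tau,\qquad\sum_x\|\tilde Q_x-Q_x\|_1^2\le8u/p^2.$$

If $S$ is constant under $\tilde Q$, put $Q'=\tilde Q$. Otherwise put $Q'\propto e^{-\lambda S}\tilde Q$. As $\lambda$ runs over $[0,\infty)$,

$$\mathrm{KL}(\tilde Q\|Q')=\log\mathbb E_{\tilde Q}\,e^{-\lambda(S-\mathbb E_{\tilde Q}S)}$$

grows continuously from $0$ to $\infty$. Choose $\lambda$ so that it equals one. Then $dQ'/d\tilde Q\le e^{-1}$ outside $A$.

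In either case, $Q'$ is a product law with $Q'(A)\ge1/2$. By Pinsker's inequality, the distances $\Delta_x=\|Q'_x-Q_x\|_1$ satisfy $\sum_x\Delta_x^2\le16u/p^2+4$.

Write $K_x=\mathrm{KL}(Q_x\|\nu)$. On $\operatorname{supp}Q_x$ we have $|\log(Q_x/\nu)|\le\|Q_x-\nu\|_1/p\le\sqrt{2K_x}/p$. Thus

$$\begin{aligned}\mathrm{KL}(Q'_x\|\nu)&=\mathrm{KL}(Q'_x\|Q_x)+K_x+\sum_{v\in\operatorname{supp}Q_x}(Q'_x-Q_x)(v)\log\frac{Q_x(v)}{\nu(v)}\\&\le\frac{\Delta_x^2}{p}+K_x+\frac{\Delta_x\sqrt{2K_x}}p\ \le\ 2K_x+\frac{2\Delta_x^2}{p^2}.\end{aligned}$$

Now sum over $x$, and use the data-processing bound $\mathrm{KL}(Q'\|\bar\nu)\ge\frac12\log(1/\bar\nu(A))-\log2$. $\square$

**Making the disguise exact.** Write $\varsigma=\varsigma^+-\varsigma^-$. Add $\varsigma^-$ to $\mu_0$ and $\varsigma^+$ to $\mu_0'$. Then add to both the uniform measure of total mass $\beta$ on $\Omega\times\mathcal O$. Call the first resulting measure $\mu_1$, and set

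$$D_v=\sum_o\mu_1(v,o)(v-Y(o)).$$

By (D1), $\sum_v\|D_v\|_\infty\le4\beta$. For each $v$ with $D_v\ne0$, add to both measures the same mass $2\|D_v\|_\infty$ at state $v$. Place it on new observations, used only for this $v$, whose sign vectors have mean $v+D_v/(2\|D_v\|_\infty)\in[-1,1]^m$.

Both measures now have the same total mass, which is at most $1+10\beta$. Normalise them to laws $\mu,\mu'$, with state marginals $\pi,\nu$. These laws have the following properties.

- Under $\mu$, we have $\mathbb E[Y\mid V]=V$.
- The observation has the same law under $\mu$ and $\mu'$. Given any observation, each function of arity $t$ has the same conditional mean under both.
- Both $\pi$ and $\nu$ are at least $p$ on $\Omega$, as are both conditional laws given an old observation. Given a new observation, both conditional laws are the same point mass.

Moreover, $\mu'$ is a mixture of $\mu_0'$ and another law of weight $\alpha\le10\beta$. Conditioning on the mixture component gives

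$$I(\mu')\le I(\mu_0')+\alpha\log|\Omega|+\alpha\log(e/\alpha)\le10J.$$

The functional $\mathbb E\|V\|_\infty-\|\mathbb EV\|_\infty$ is concave and nonnegative in the law of $V$. Its value under $\pi$ is therefore at least $g/2$.

**The instance.** Let $x$ be uniform on a set $\mathcal X$ of size $N=100(n+1)^2$. For each $(h,\sigma)\in[m]\times\{\pm1\}$, create $k$ labels that are relevant exactly when $Y_h=\sigma$. All other labels are never relevant, so $|y|=km\le s$.

A vector $v\in\Omega^{\mathcal X}$ defines the scorer that gives these labels the score $(1+\sigma v_{x,h})/2$ at $x$, and gives the others zero. A loss of arity $t$ in the scores then has arity $t$ in $v_x$.

Draw $\lfloor e^d\rfloor-1$ decoys independently from $\bar\nu=\nu^{\otimes N}$. Sets of the form $\{\sum_x\ell_x(v_x)<\tau\}$ are halfspaces in the one-hot encoding of $v$. By Sauer's lemma, there are at most $(|\Omega|^N+1)^{N|\Omega|+1}$ of them. The logarithm of this count is polynomial in $d$, because $|\Omega|\le1/p\le d$ and $n\le d/p$.

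The decoys miss a given set of $\bar\nu$-measure at least $e^{-d/2}$ with probability at most $\exp(-e^{d/2}/2)$. By a union bound, we can fix decoys that meet every halfspace of at least this measure.

Now draw $v^*\sim\pi^{\otimes N}$, and append it to the list of decoys. At $x$, generate an observation from $\mu(\cdot\mid v^*_x)$, and use its sign vector for the labels. The scorer of $v^*$ is then $\eta$, so this is a valid instance.

**The calls do not reveal $v^*$.** Condition on the reduction's coins and on the sampled pairs $(x_i,o_i)$. By a union bound and Markov's inequality, with probability at least $0.98$ the $x_i$ are distinct and

$$\sum_i\mathrm{KL}(\mu'(\cdot\mid o_i)\|\nu)\le100\,nI(\mu')\le d/16.$$

Assume this event. The posterior $P$ of $v^*$ is then a product law. Its factor is $\mu(\cdot\mid o_i)$ at $x_i$, and $\pi$ elsewhere. Define $Q$ in the same way from $\mu'$, so that $\mathrm{KL}(Q\|\bar\nu)\le d/16$.

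Simulate the reduction on the decoys alone, stopping it after $e^{\sqrt d}$ calls if necessary. The calls and the output of this simulation are fixed by the conditioning. For one of its calls, let $A$ be the set of $v$ whose loss is strictly below that of every decoy. This halfspace contains no decoy, so $\bar\nu(A)<e^{-d/2}$. Lemma 6 gives

$$P(A)\le\exp(1-p^4d/256)\le e^{-2\sqrt d}.$$

By a union bound over calls, the real run agrees with the simulation except with probability $e^{-\sqrt d}$.

**The regret.** At an unsampled $x$, the optimal precision has expectation $(1+\mathbb E_\pi\|V\|_\infty)/2$. The simulated output is independent of $v_x^*$, so its expected precision there is at most $(1+\|\mathbb E_\pi V\|_\infty)/2$. The difference is at least $g/4$.

At least a $0.99$ fraction of points are unsampled. The expected regret of the real run is thus at least

$$0.98\cdot0.99\cdot g/4-e^{-\sqrt d}\ \ge\ g/5-e^{-\sqrt d}.$$

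Some fixed $v^*$ gives at least this average. $\square$

### Proof of Theorem 3

For $m=2^q$, index coordinates by $h\in\{\pm1\}^q$ and let $\chi_S(h)=\prod_{j\in S}h_j$. The Hadamard code $\mathcal C_0=\{\pm\chi_S:S\subseteq[q]\}$ has $2m$ elements. A uniform codeword has mean zero and identity covariance.

Let $m$ be the largest power of two with $m\le r/2$, so that $m\ge4t^2$. Let $\gamma=15\varepsilon$. Under $\mu_0$, the state is $V=\gamma\sigma e_h$ for uniform $h$ and $\sigma\in\{\pm1\}$. The observation is $\omega\in\mathcal C_0$ with probability $(1+\gamma\sigma\omega_h)/(2m)$, and $Y(\omega)=\omega$. Then $\mathbb E[Y\mid V]=V$ and $g=\gamma$. Let $\mu_0'$ be the product of the two marginals of $\mu_0$, so that $I(\mu_0')=0$.

To verify (D2), we use symmetrisation as in Nisan and Szegedy [1994]. Fix $\omega$ and a function $F$ of arity $t$. With $\odot$ the coordinatewise product, define

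$$G(z)=F(\gamma\,\omega\odot z)-F(-\gamma\,\omega\odot z),\qquad z\in\{0,1\}^m.$$

This is a multilinear polynomial of degree at most $t$, with $G(0)=0$. Its mean under any $t$-wise independent Bernoulli($u$) bits is a polynomial $\bar G(u)$ of degree at most $t$. Furthermore,

$$\sum_v(\mu_0-\mu_0')(v,\omega)F(v)=\frac{\gamma}{4m^2}\sum_hG(e_h)=\frac{\gamma}{4m^2}\bar G'(0).\tag{2}$$

The Markov brothers' inequality states that $\|\phi'\|_\infty\le2t^2\|\phi\|_\infty$ on $[0,1]$ for polynomials $\phi$ of degree at most $t$. If $|\phi|\le1$ on the grid $\{j/m\}_{j=0}^m$, it follows that $\|\phi\|_\infty\le1+t^2\|\phi\|_\infty/m$. Hence $\|\phi\|_\infty\le2$ and $|\phi'(0)|\le4t^2$. By the Hahn–Banach theorem, there are weights $w_j$ such that every $\phi$ of degree at most $t$ satisfies

$$\phi'(0)=\sum_{j=0}^mw_j\,\phi(j/m),\qquad\sum_j|w_j|\le4t^2.$$

Let $z^{(j)}$ be $t$-wise independent Bernoulli($j/m$) bits with support of size at most $m^t$. Such bits come from evaluating a random polynomial of degree below $t$ at each point of the field of order $m$, and testing membership in a fixed set of size $j$ [Joffe, 1974]. Set

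$$\varsigma(\cdot,\omega)=\frac{\gamma}{4m^2}\sum_jw_j\Big[\mathrm{Law}\big(\gamma\,\omega\odot z^{(j)}\big)-\mathrm{Law}\big(-\gamma\,\omega\odot z^{(j)}\big)\Big].$$

By (2), condition (D2) holds with $\beta=4\gamma t^2/m\le1/20$.

The set $\Omega$ of all states used has size at most $m^{t+3}$. Thus $J=O(\varepsilon t^3\log(r/\varepsilon)/r)$ and $1/p\le(r/\varepsilon)^{O(t)}$. If $n\le cd/J$, Proposition 2 gives regret at least $3\varepsilon-e^{-\sqrt d}>\varepsilon$. $\square$

### Proof of Theorem 4

Let $m=2^q$, where $q$ is the largest odd integer with $m\le r/2$. Then $q\ge3$ and $m>r/8$. Put

$$B=\log(r/\varepsilon),\qquad\gamma=2^{14}\varepsilon B^3,\qquad a_1=\frac1{2(q+1)}.$$

Note that $q\le2B$. If $\gamma>a_1$, then $1/\varepsilon=O(B^4)$, and the claim follows from Theorem 3 with $t=1$. So assume $\gamma\le a_1$, and set

$$\Lambda=\log\frac1\gamma\in[2,B],\qquad\delta=\frac1{32q\Lambda},\qquad\theta=\frac{\gamma^2}{32\Lambda^2},\qquad\mathcal I=[\gamma^2,a_1].$$

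**A weight on scales.** For $a>0$, define

$$\lambda(a)=\int_\gamma^\infty\frac{d\rho}{\rho(\rho^2+a^2)}=\frac{\log(1+a^2/\gamma^2)}{2a^2}.$$

We have $\lambda(a)\le\Lambda/a^2$ on $[\gamma,\frac12]$. For all $a$, we also have $\lambda(a)\le1/(2\gamma^2)$ and $\lambda(a)\le(2\Lambda+\log(1+a^2))/(2a^2)$. Integrating these bounds gives

$$\int_{\mathcal I}\frac{\lambda(a)}a\,da\le\frac\Lambda{\gamma^2},\qquad\int_{\mathcal I}a\lambda(a)\,da\le2\Lambda^2,\qquad\int_{(0,\infty)\setminus\mathcal I}\lambda(a)\,da\le4q\Lambda.\tag{3}$$

**A cancellation identity.** Let $\xi_1,\dots,\xi_q$ be independent uniform signs, and define

$$U=\sum_j\xi_j,\qquad W=\prod_j\xi_j,\qquad\kappa=-(-1)^{(q-1)/2},\qquad T=\kappa U+\delta W.$$

As $q$ is odd, $|U|\ge1$ and $(T,W)$ has the same law as $(-T,-W)$. For $w>0$, let

$$H(w)=-\mathbb E\Big[\frac WT\,\lambda\big(w/|T|\big)\Big].$$

For any bounded measurable $\phi\colon\mathbb R\to\mathbb R$ with odd part $\phi_{\rm o}$, symmetry and the substitution $w=a|T|$ give

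$$\int_0^\infty\lambda(a)\,\mathbb E[W\phi(aT)]\,da+\int_0^\infty H(w)\,\phi_{\rm o}(w)\,dw=0.\tag{4}$$

We claim that

$$|H(w)|\le2\lambda(w)\ \ \text{for all }w>0,\qquad H(w)\ge\frac1{8q\max(w,\gamma)^2}\ \ \text{for }0<w\le\tfrac12.\tag{5}$$

To see this, note that $\mathbb E[We^{\mathrm i\tau U}]=(\mathrm i\sin\tau)^q$. For $z>0$, it follows that

$$\Psi_q(z)\doteq-\mathbb E\,\frac{W\kappa U}{U^2+z^2}=\int_0^\infty e^{-z\tau}\sin^q\tau\,d\tau=\frac1{1+z^2}\prod_{j=3,5,\dots,q}\frac{j(j-1)}{j^2+z^2}.$$

The last equality is by induction on $q$, integrating by parts twice. Thus $0<\Psi_q(z)\le1/(1+z^2)$. For $z\le1$, the factor indexed by $j$ is at least $(j-2)/j$, and so $\Psi_q(z)\ge1/(2q)$.

On $|u|\ge\frac12$, the derivative of $u\mapsto u/(u^2+z^2)$ has absolute value at most $4/(1+z^2)$. Replacing $\kappa U$ by $T$ in the definition of $\Psi_q$ therefore changes its value by at most $4\delta/(1+z^2)$. The integral formula for $\lambda$ gives

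$$H(w)=-\int_\gamma^\infty\mathbb E\Big[\frac{WT}{T^2+(w/\rho)^2}\Big]\frac{d\rho}{\rho^3},\qquad\text{so}\qquad\Big|H(w)-\int_\gamma^\infty\Psi_q(w/\rho)\frac{d\rho}{\rho^3}\Big|\le4\delta\lambda(w).$$

The last integral is at most $\lambda(w)$. Restricting it to $\rho\ge\max(w,\gamma)$ shows that it is at least $1/(4q\max(w,\gamma)^2)$. For $w\le\frac12$, we have $4\delta\lambda(w)\le1/(8q\max(w,\gamma)^2)$. This proves (5).

**The states.** For $j\in[q]$, let $\mathcal C_j=\{\pm\mathbf 1,\pm\chi_{\{j\}}\}$. Draw $V$ from the following mixture.

- *Spike.* The amplitude $w\in\mathcal I$ has density $\theta H(w)/w$, which is positive by (5). The state is $V=w\sigma e_h$, with $h$ and $\sigma$ uniform.
- *Ladder.* The scale $a\in\mathcal I$ has density $\theta\lambda(a)/(m\delta a)$. Draw $b_j\in\mathcal C_j$ independently and uniformly, and let $b_0=b_1\odot\cdots\odot b_q$. The state is
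$$V=a\Big(\kappa\sum_{j=1}^qb_j+\delta b_0\Big).$$
- *Null.* With the remaining probability, $V=0$.

By (3) and (5), the first two components have masses at most $1/(16\Lambda)$ and $q/m\le1/2$, so the mixture is well defined. The law of $V$ is symmetric, and $\|V\|_\infty\le\frac12$. The spikes with $w\in[\gamma/2,\gamma]$ give

$$\mathbb E\|V\|_\infty\ge\frac{\theta}{16q\gamma}=\frac\gamma{512q\Lambda^2}\ge16\varepsilon.\tag{6}$$

**The observations.** An observation is a pair $(j,\omega)$ with $\omega\in\mathcal C_j$, and its sign vector is $Y=\omega$. The channel $j$ is uniform on $\{0,\dots,q\}$, independently of the state. By default $\omega$ is uniform on $\mathcal C_j$, with three exceptions.

- For a spike and $j=0$, the probability of $\omega$ is $(1+(q+1)w\sigma\omega_h)/(2m)$.
- For a ladder and $j\ge1$, the default is overridden by $\omega=\kappa b_j$ with probability $(q+1)a$.
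- For a ladder and $j=0$, the default is overridden by $\omega=b_0$ with probability $(q+1)a\delta$.

These probabilities are valid because $a,w\le a_1$. By construction, $\mathbb E[Y\mid V]=V$.

**Channel zero is nearly invisible to single scores.** For a ladder, $b_0$ is uniform on $\mathcal C_0$. Given $b_0=\omega$, the signs $b_1(h),\dots,b_q(h)$ are uniform subject to having product $\omega_h$. Hence, at scale $a$,

$$\mathbb E[\phi(V_h)\mid b_0=\omega]=\mathbb E\,\phi(aT)+\omega_h\,\mathbb E[W\phi(aT)].$$

For spikes at coordinates other than $h$, the tilt cancels on averaging over $\sigma$. Adding the three components shows that $\omega$ is uniform in channel zero, and that

$$\mathbb E[\phi(V_h)\mid(0,\omega)]-\mathbb E\,\phi(V_h)=(q+1)\,\omega_h\,M(\phi),\tag{7}$$

where

$$M(\phi)=\frac\theta m\Big(\int_{\mathcal I}\lambda(a)\,\mathbb E[W\phi(aT)]\,da+\int_{\mathcal I}H(w)\,\phi_{\rm o}(w)\,dw\Big).$$

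By (4), only the contributions from outside $\mathcal I$ fail to cancel. Using (3) and (5),

$$|M(\phi)|\le\frac{12\,\theta q\Lambda}{m}\|\phi\|_\infty\le\beta\|\phi\|_\infty,\qquad\text{where }\beta\doteq\frac{q\gamma^2}m\le\frac1{20}.\tag{8}$$

**The disguise.** Round each coordinate of $V$ towards zero to a multiple of $\zeta=\varepsilon^2/m$. Let $\mu_0$ be the joint law of the rounded state and the observation. Since $\zeta\le\beta$, condition (D1) holds. Rounding preserves symmetry, so (6) gives $g\ge15\varepsilon$.

Let $\mu_0'$ agree with $\mu_0$ on the channels $j\ge1$. On channel zero, let it have the same marginals, with the state independent of $\omega$.

Applying $M$ to functions of the rounded value defines a signed measure $\bar M$ on the grid $\zeta\mathbb Z\cap[-\frac12,\frac12]$. This measure is odd, and $\|\bar M\|_1\le\beta$ by (8). Let $\varsigma$ put mass $\bar M(w)/(2m)$ on the pair $(w\omega,(0,\omega))$, for each grid point $w$ and each $\omega\in\mathcal C_0$. Then $\|\varsigma\|_1\le\beta$. By oddness and (7),

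$$\sum_v\varsigma(v,(0,\omega))\,\phi(v_h)=\frac{\omega_h\bar M(\phi)}{2m}=\sum_v(\mu_0-\mu_0')(v,(0,\omega))\,\phi(v_h).$$

So (D2) holds with $t=1$.

There are $m^2$ choices of $(b_1,\dots,b_q)$. For each choice, every rounded coordinate is monotone in $a$ and changes at most $1/\zeta$ times. Counting also the spikes and the states $w\omega$, we get $|\Omega|\le(m/\varepsilon)^{O(1)}$. Hence $1/p\le(r/\varepsilon)^{O(1)}$.

**The information.** Under $\mu_0'$, only the channels $j\ge1$ carry information. In these channels, only ladders make $\omega$ non-uniform. At scale $a$, the $\chi^2$-divergence of $\omega$ from the uniform law on $\mathcal C_j$ is $3(q+1)^2a^2$. By data processing and (3),

$$I(\mu_0')\le3(q+1)^2\frac{\theta}{m\delta}\int_{\mathcal I}a\lambda(a)\,da\le\frac{6(q+1)^2q\Lambda\gamma^2}{m}.$$

Thus $J=O(B^4\gamma^2/m)=O(B^{10}\varepsilon^2/r)$. If $n\le cd/J$, Proposition 2 gives regret at least $3\varepsilon-e^{-\sqrt d}>\varepsilon$. $\square$

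### Proof of Theorem 5

We adapt the probabilistic polynomials for OR [Beigel et al., 1991, Tarui, 1993, Aspnes et al., 1994]. Making their errors one-sided is an idea also used by Braverman [2010].

Let $\Phi$ be the polynomial of degree at most $64k$ that equals $1$ on $\{0,\dots,k-1\}$ and $0$ on $\{k,\dots,64k\}$. For each $l=0,\dots,\lceil\log_2L\rceil$, draw $\lceil3\log(n^2L)\rceil$ independent subsets of $[L]$. Each subset includes every label independently with probability $2^{-l}$. Call the whole collection $\mathcal S$, and for $z\in\{0,1\}^L$ define

$$\Pi(z)=\Big(1-\binom{|z|}{k}\Big)\prod_{S\in\mathcal S}\Phi\Big(\sum_{j\in S}z_j\Big)^2.$$

This polynomial has degree $O(k\log L\log(nL))$. For every draw of $\mathcal S$, we have $\Pi(z)=1$ if $|z|<k$, and $\Pi(z)\le0$ if $|z|\ge k$.

Now fix $z$ with $|z|\ge k$. If $|z|\le64k$, the sets with $l=0$ force $\Pi(z)=0$. Otherwise, choose $l$ with $2^{-l}|z|\in[8k,16k)$. By the Chernoff and Markov inequalities, each set at this level satisfies $k\le\sum_{j\in S}z_j\le64k$ with probability at least $1-e^{-1}-\frac14>\frac13$. Hence $\Pi(z)=0$ except with probability at most $1/(n^2L)$.

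For a label $i$ and a score vector $f$, let $z_j(i,f)$ indicate that $j$ is ranked ahead of $i$. This bit depends only on $f_i$ and $f_j$. Define

$$\ell_{\mathrm{MC}}(i,f)=1-\Pi(z(i,f)).$$

Expanding $\Pi$ into monomials shows that this loss has arity at most $\deg\Pi+1$. The same is true of the PAL loss $\sum_iy_i\,\ell_{\mathrm{MC}}(i,f)$. Moreover,

$$\ell_{\mathrm{MC}}(i,f)\ge\mathbf 1[i\notin\mathrm{Top}_k(f)]\qquad\text{for all }i,f.\tag{9}$$

Let $f^\circ$ maximise precision over $\mathcal F$. By a union bound, with probability at least $1-1/n$, equality holds in (9) for $f^\circ$ at every label of every sampled instance. On this event, the empirical top-$k$ PAL loss of $\hat f$ is at most its surrogate loss, by (9). This is at most the surrogate loss of $f^\circ$, which equals the top-$k$ PAL loss of $f^\circ$. So the empirical precision of $\hat f$ is at least that of $f^\circ$.

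On the same event, the shortfall of $\hat f$ is therefore at most the maximum over $f\in\mathcal F$ of the centred empirical precision difference between $f$ and $f^\circ$. This maximum is nonnegative. Each difference is an average of $n$ independent variables in $[-1,1]$, so the maximum has expectation at most $\sqrt{2d/n}$. The complementary event contributes at most $1/n$. $\square$
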